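# Few Token Types Are Not Enough: Vocabulary–Length Trade-offs for Chain-of-Thought Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper decides directed reachability on $n$ vertices and $m$ edges with $3m+2$ chain-of-thought tokens in the self-consistent bounded-attention prefix-oracle model. Its trace uses $\Theta(n^2)$ token types. We ask how far this vocabulary can be reduced. We keep the encoding of one input token per edge, fix the bandwidths, and allow a deterministic machine to generate only $V\ge7$ token types. For constant $V$, we prove that $\Omega(m\sqrt{\log m})$ tokens are necessary when $n\ge m^{1+\delta}$, for any fixed $\delta>0$, and that $\Omega(m^2)$ are necessary when $n\ge m^m$. In the worst case over $n$, which is the measure used in that paper, we determine the trade-off for every $V$. The optimal length is $m^2/V$ up to a factor $O(\log^2m)$ when $V\le m$. It is $\Theta(m\log m/\log\kappa)$ when $V\ge m$, where $\kappa=\min\{m,2+\log_mV\}$. Consequently, a vocabulary independent of $n$ permits linear length for all $n$ exactly when $\log V\ge m^{\Omega(1)}$. The upper bounds retrieve one token per step.

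## 1 Introduction

A language model that reasons by chain of thought (CoT) writes its intermediate results as tokens and attends to them later (Wei et al., 2022). The cost of such a computation is usually measured by the length of the trace. That length also depends on how many different tokens the model can write.

The bounded-attention prefix oracle (BAPO) makes this dependence precise by limiting the information that crosses each cut of the context (Schnabel et al., 2025). For its self-consistent version, cBAPO, Tomlinson et al. (2026) proved that reachability needs $\Omega(m)$ tokens. Anonymous (2026) matched this with a threaded depth-first search of length $3m+2$, uniformly in $n$.

The search tokens in that construction each name two vertices, so the generated vocabulary grows with the universe of vertex names. It is natural to expect that this can be avoided, since an input mentions at most $2m+2$ vertices and attention can compare their names in place. We show that avoiding it has a price.

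Our starting point is that the last token and its position determine the attention query. A machine with $V$ token types and length $T$ therefore has a fixed *menu* of $O(VT)$ queries. One query may rank the whole input. However, suitable decoy edges can hide almost every position from it, and we can choose the decoys against the entire menu.

**Main result.** Fix bandwidths $a\ge0$ and $b\ge1$. Let $\mathrm{TC}(m;V)$ be the optimal length with $V$ generated token types, in the worst case over $n$. Put
$$\kappa=\min\{m,\;2+\log_mV\}.$$
We prove
$$\Omega\!\left(\frac{m^2}{V}\right)\le \mathrm{TC}(m;V)\le O\!\left(\frac{m^2\log^2m}{V}\right)\qquad(7\le V\le m),\tag{1}$$
$$\mathrm{TC}(m;V)=\Theta\!\left(\frac{m\log m}{\log\kappa}\right)\qquad(V\ge m).\tag{2}$$
In particular, every vocabulary size between $m$ and a fixed polynomial in $m$ gives length $\Theta(m\log m)$.

**Contributions.**

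(i) A $(0,1)$-machine that never writes a vertex name attains the upper bounds for every $n$ (Theorem 2).

(ii) A constant vocabulary requires length $\Omega(m\sqrt{\log m})$ as soon as $n\ge m^{1+\delta}$ (Theorem 6).

(iii) Every machine satisfies $VT=\Omega(m\min\{m,\log_mn\})$ once $n$ exceeds a fixed power of $m$ (Theorem 7).

(iv) Every machine satisfies $T=\Omega(m\log m/\log\kappa)$ once $n$ is large enough in terms of $m$ and $V$. For $b=1$, it suffices that $\log n\ge(mV)^5$ (Theorem 10).

(v) Any lower bound of $\omega(m\log n)$ would imply a superlinear Boolean circuit lower bound for reachability (Proposition 12). This explains why the quadratic bound uses exponentially many names.

## 2 Related Work and Problem Provenance

### 2.1 Token complexity

Anonymous (2026) lists the $\Theta(n^2)$ vocabulary among the limitations of its result, and our question comes from there. The earlier $\Omega(m)$ bound does not depend on the vocabulary or on self-consistency. Indeed, an unrestricted BAPO that can copy its input solves any decision problem in linear length (Tomlinson et al., 2026, Proposition 5.4). We know of no earlier lower bound in this framework that is superlinear in the number of input tokens.

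Amiri et al. (2025) prove an $\Omega(m\log n)$ bound for hard-attention transformers, which is linear in the length of their encoding. Barceló et al. (2025) characterize one-layer hard-attention CoT by decision trees whose queries rank position–token pairs. We use the same view of attention. Their steps produce vectors of unrestricted dimension, so their trees have no bounded menu. Fu et al. (2026) study small output vocabularies experimentally.

### 2.2 Techniques

Our upper bound stores memory as a log read by rightmost attention, as in the word-RAM simulation of Li et al. (2026). The banks and refresh records in Lemma 1 handle queries too short to hold an address.

Moran et al. (1985) use Ramsey's theorem to extend comparison lower bounds, including the one for element distinctness, to arbitrary queries on few variables. We use their method in one step. It does not apply directly because an attention query involves every position. Edmonds (1997) removes Ramsey theory from related parallel lower bounds.

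Blocking many orders with few elements is the theme of lower bounds for suitable families of permutations (Dushnik, 1950; Kierstead, 1996), which motivated Section 6. Lemma 8 is a multiplicative-weights argument (Littlestone & Warmuth, 1994). Lemma 9 extends the folklore fact that comparing two independent numbers reveals $O(1)$ bits. The last step of Theorem 10 is in the spirit of information lower bounds for broadcast disjointness (Braverman & Oshman, 2015).

## 3 Model and Notation

### 3.1 Score-BAPO

An $(a,b)$-BAPO consists of arbitrary functions $f,g,h$. Given a context $y_1\cdots y_N$ and a split $k<N$, write $z=y_{k+1:N}$. Prefix position $i$ receives the score $g(z,k,y_i,i)\in[0,1]$. The attended set $G$ contains the $b$ highest-scoring prefix tokens, with their positions, omitting tokens of score zero. The next token is
$$h(f(y_{1:k}),G,z,k),\qquad f(y_{1:k})\in\{0,1\}^a.$$
It must be the same for all splits and all resolutions of ties. Generation continues until the machine emits an answer followed by HALT.

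The machine is *self-consistent* if there are further functions $g',h'$ such that
$$f(y)=h'(f(y_{1:k}),G',z,k).\tag{3}$$
This must hold for every prefix $y$ of an occurring context, every split, and every set $G'$ attended under $g'$ at bandwidth $b$ (Tomlinson et al., 2026, Definition 5.1). All machines below are deterministic and self-consistent. They may depend on $n$ and $m$.

### 3.2 Reachability and vocabulary

An input consists of $m$ edge tokens from $[n]^2$, followed by vertices $s$ and $t$. The *vocabulary* $\Delta$ is the set of token types generated on legal inputs, including YES, NO and HALT.

Let $c_{a,b}(n,m;V)$ be the least worst-case number of nonhalt tokens generated by a correct machine with $|\Delta|\le V$, and set
$$\mathrm{TC}(m;V)=\sup_n c_{a,b}(n,m;V).$$
The bound on $\Delta$ replaces the earlier convention that the full alphabet has size $\Theta(n^2)$.

Throughout, $V\ge7$, $m$ is sufficiently large, and logarithms without a subscript are binary. Implicit constants may depend on $a$ and $b$. If $W$ is a sum of independent indicators, then
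$$\Pr[W<b]\le2^b\,\mathbb E\,2^{-W}\le2^be^{-\mathbb EW/2}.\tag{4}$$

## 4 A Construction Without Vertex Names

### 4.1 Scheduled operations

We use the split–merge lemma of Anonymous (2026, Lemma 2) in the following form. Suppose the last token and the context length determine a score function with at most one positive maximizer. Then a $(0,1)$-machine can recover that maximizer and its position, or detect that none exists, under every split. It does so by comparing the retrieved prefix token with the best suffix token. We break ties within the scores, so the lemma applies on all contexts. Self-consistency is automatic when $a=0$.

Let $B=\lfloor(V-3)/2\rfloor$. Besides the three control tokens, we generate *digits* $0,\dots,2B-1$. The operation at each position is fixed in advance by a schedule. Each of the following operations costs two tokens.

- A *gate* copies a digit from one scheduled position, retrieves a digit from another, and emits any function of the two.
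- An *indexed query* copies a digit $d$, performs query number $d$ of a scheduled list, and emits a digit determined by $d$ and the result.

A *slot* is one of the $M=2m+2$ occurrences of a vertex in the input. Two queries compare the vertices in two given slots. Each query scores the two containing tokens by an increasing function of those vertices, and the queries break ties in opposite directions. If both slots lie in one token, retrieving that token suffices.

**Lemma 1.** *Let $\rho=\min\{B,m\}$ and $\ell=\lceil\log_\rho m\rceil$. Consider a fixed RAM program with $O(m)$ words of $O(\log m)$ bits, using addition, subtraction, comparison, loads and stores. It may also compare a slot specified by the instruction count with a slot specified by a register. After $O(m\ell)$ initial tokens, each instruction can be simulated with $O(m\ell/\rho)$ tokens.*

*Proof.* Write words in base $\rho$. Register operations cost $O(\ell)$ gates. To simulate an instruction, evaluate all program lines and use the program counter to select the effect of one.

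Divide memory into $O(m/\rho)$ banks of $\rho$ cells. Each bank has a log of records, each consisting of an offset and a word. Offset $\rho$ marks a dummy record. For every instruction, every bank appends two records:

1. the store made by that instruction, or a dummy if it makes no store in this bank;
2. the current value of one cell, chosen in cyclic order.

Initialize the logs with one full cycle of dummy stores and zero values. The latest record of every cell then always lies among the last $2\rho$ records of its bank.

To read offset $d$, an indexed query finds the rightmost matching offset among these records and emits its index, which is less than $2\rho$. Another $O(\ell)$ indexed queries copy the word. For a load, do this in every bank and use $O(\ell)$ gates per bank to select the addressed result.

For a slot comparison, divide the slots into groups of $\rho$. In each group, two indexed queries compare the scheduled slot with the slot selected by the low digit of the register. Gates then select the correct group. □

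### 4.2 Renaming and search

**Theorem 2.** *For every $n$,*
$$c_{0,1}(n,m;V)=\begin{cases}O\big((m^2/V)\log m\,\log_Vm\big),&7\le V\le m,\\ O(m\log m/\log\kappa),&V\ge m.\end{cases}$$

*Proof.* Process the slots in input order, maintaining a balanced search tree with one representative slot for each vertex seen so far. Pad the processing of each slot to a fixed number $O(\log m)$ of instructions. Every vertex comparison then involves the scheduled slot.

Replacing vertices by their representatives gives a graph on $[M]$, which can be searched in $O(m)$ instructions. Lemma 1 gives the first bound. It also gives $O(m\log m)$ whenever $V\ge m$.

For the second bound, let $k=\min\{M,\lfloor\log_{M+1}B\rfloor\}$. If $k<2$, then $\kappa=O(1)$ and we are done. Otherwise one digit can encode a list of $k$ entries, each a slot or empty. An entry can be overwritten with $O(1)$ gates, by first packing its index and new value into one digit.

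One indexed query finds the first entry holding the largest listed vertex. It scores each input token by the largest listed vertex in that token, breaking ties by list index. Hence $k$-way merge sort orders the slots with $O(m\log_kM)$ tokens. Two-entry queries test consecutive slots for equality and produce the representatives. Search as before, and note that $\log k=\Omega(\log\kappa)$. □

## 5 Two-Hop Instances and the Query Menu

For the lower bounds, fix a correct $(a,b)$-machine of length $T$ with $|\Delta|\le V$.

**Instances.** Put $p=a+2$. Reserve vertices $t,s_1,\dots,s_{a+1}$, and call the other vertices *names*. Position $i\in[m]$ has *class* $i\bmod p$. An *assignment* $x$ gives each position a name $x_i$. A position of class $0$ holds the edge $(x_i,t)$, and a position of class $\lambda\ge1$ holds $(s_\lambda,x_i)$.

Thus $s_\lambda$ reaches $t$ exactly when classes $\lambda$ and $0$ share a name. We write $\langle i,u\rangle$ for the edge token at position $i$ with name $u$.

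**Runs.** For each $\sigma\in\{0,1\}^a$ and $\lambda\in[a+1]$, define a run on $x$ as follows. Start with the edge list followed by $s_\lambda$, and treat $\sigma$ as the summary of the edge list. At each length $N=m+1,\dots,m+T+2$, split immediately before the last token. Use $h'$ to compute the next summary. The next token is $t$ when $N=m+1$, and is computed by $h$ afterwards.

The run stops at HALT. It also stops if $h$ outputs a token outside $\Delta$, and we record all such outputs as one failure symbol. By (3), the run is the true computation whenever $\sigma$ is the true summary.

A *call* is one evaluation of $h$ or $h'$. The *transcript* of $x$ lists the outputs of all $O(T)$ calls in all $2^a(a+1)$ runs.

**Queries.** The scores in a call are determined by its *query*: the choice of $g$ or $g'$, the length $N$, and the last token. There are at most
$$Q:=2(T+2)(V+p)=O(VT)$$
queries, and each occurs at most once per run. Fix a tie-breaking rule. Each query $q$ then strictly ranks all position–token pairs, and we always use the attended set given by this ranking.

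**Lemma 3.** *There is no family of assignments $x^S$, indexed by $S\subseteq[a+1]$, such that all have the same transcript and $s_\lambda$ reaches $t$ in $x^S$ exactly when $\lambda\in S$.*

*Proof.* Two members, indexed by $S\ne S'$, would have the same true summary $\sigma$. Choose $\lambda$ in their symmetric difference. Run $(\sigma,\lambda)$ is the true computation on both inputs, so the machine gives them the same answer. □

## 6 Lower Bounds for Small Vocabularies

### 6.1 Hiding special positions

Choose one *special* position $i_\lambda$ in each class. A *background* gives pairwise distinct names to all other positions. A query *sees* $\langle i_\lambda,u\rangle$ if fewer than $b$ background tokens outrank it.

**Lemma 4.** *There is an integer $\gamma=\gamma(a)$ with the following property. Fix special positions and a background, and let $Y$ be a set of names outside the background. Suppose that:*

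*(a) for each $u\in Y$, no query sees two of the tokens $\langle i_\lambda,u\rangle$;*

*(b) at most $L$ queries see any token $\langle i_\lambda,u\rangle$ with $u\in Y$.*

*Then $|Y|\le V^{\gamma L}$.*

*Proof.* Let $x(u)$ give every special position the name $u$. The *signature* of $u$ records two things for each query in (b):

- which special position it sees under the name $u$, if any;
- its output in each run on $x(u)$, or the fact that it does not occur.

There are at most $V^{\gamma L}$ signatures for a suitable $\gamma$.

Suppose distinct $u,v\in Y$ have the same signature. We claim that all assignments giving each special position either $u$ or $v$ have the same transcript.

Proceed by induction along a run. If earlier outputs agree, then the current query, summary and non-edge tokens agree. Unseen special tokens do not affect the attended set. If no special position is seen, the outputs therefore agree. Otherwise exactly one is seen, and it is the same position for $u$ and $v$. According to the name at that position, the output equals the output on $x(u)$ or on $x(v)$. These are equal because the signatures agree.

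Now give $i_0$ the name $u$. For $\lambda\ge1$, give $i_\lambda$ the name $u$ if $\lambda\in S$ and $v$ otherwise. This family contradicts Lemma 3. □

The next lemma fixes the first part of the background.

**Lemma 5.** *Suppose $n\ge2m$. One can divide the positions into early and late positions, and give the early positions distinct names, so that every class has at least $m/(4p)$ late positions and*
$$\mathbb E_{u\in U}\sum_q|K_q(u)|\le2bQ.\tag{5}$$
*Here $U$ is the set of unused names. The set $K_q(u)$ consists of the late positions $i$ such that fewer than $b$ early tokens outrank $\langle i,u\rangle$ in $q$.*

*Proof.* Give all positions distinct uniformly random names $x_i$. Independently, make each position early with probability $1/2$. Conditional on the early positions and their names, each late name $x_i$ is uniform in $U$.

By linearity of expectation, $\mathbb E|K_q(u)|$ therefore equals the expected number of late tokens $\langle i,x_i\rangle$ with fewer than $b$ early tokens above them. The ranking of these tokens is independent of the coin flips, so this expectation is at most $b$.

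Markov's inequality gives (5) with probability at least $1/2$. The class sizes are as required with probability $1-o(1)$. □

Both theorems below use the following experiment. Fix the early positions from Lemma 5. Independently choose a uniform name $u\in U$ and a uniform late position $i_\lambda$ in each class. A given position is special with probability at most $4p/m$. A given pair is special with probability at most $(4p/m)^2$.

Call $(q,\lambda)$ *exposed at $u$* if $i_\lambda\in K_q(u)$. However the background is completed, only exposed pairs can be seen. By (5) and Markov's inequality,
$$\Pr[\text{more than }L\text{ pairs are exposed at }u]\le\tfrac1{10},\qquad L:=\lceil80pbQ/m\rceil.\tag{6}$$

### 6.2 Polynomially many vertices

**Theorem 6.** *Fix $V$ and $\delta>0$. If $n\ge m^{1+\delta}$, then $c_{a,b}(n,m;V)=\Omega(m\sqrt{\log m})$.*

*Proof.* Constants in this proof may depend on $V$. Suppose $Q\le Dm$, where $D=\varepsilon\sqrt{\log m}$ and $\varepsilon>0$ is a small constant. Put
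$$J=V^{\gamma L}+1,\qquad R=bLJ+p.$$
Then $L=O(D)$ and $J,R\le2^{O(D)}=m^{o(1)}$.

Starting with the pool $U$, choose $R$ *guards* for each query $q$ in turn. Repeatedly select the highest-ranked token whose name remains in the pool and whose position is late and not yet selected for $q$. Remove its name from the pool.

Only $QR=o(|U|)$ names are removed. If a late position $i$ is not a guard position of $q$ and $u$ remains in the pool, then every guard of $q$ outranks $\langle i,u\rangle$.

Call $(q,\lambda)$ *shallow* if $i_\lambda$ is a guard position of $q$. The expected number of shallow pairs is at most $4pDR$. The probability that two shallow pairs share a query is at most $QR^2(4p/m)^2=o(1)$. By Markov's inequality, (6) and averaging, we can fix special positions such that:

- there are at most $40pDR$ shallow pairs, all with different queries;
- at least half the names of $U$ remain in the pool and have at most $L$ exposed pairs.

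For these names, the set of exposed shallow pairs has at most
$$(40pDR+1)^L=2^{O(D^2)}\le\sqrt m$$
possible values, provided $\varepsilon$ is small enough. Choose a set $Y$ of $J$ such names with the same value.

For each $u\in Y$ and each nonshallow pair $(q,\lambda)$ exposed at $u$, add $b$ guards of $q$ to the background, choosing guards whose positions are nonspecial and unused. At most $bLJ$ guards are added in total, so the choice of $R$ makes this possible. Complete the background with distinct names from the pool outside $Y$.

For every $u\in Y$, only the common exposed shallow pairs can now be seen. Lemma 4 gives $J\le V^{\gamma L}$, a contradiction. Hence $Q>Dm$. □

### 6.3 The quadratic bound

To go further, we hide a constant fraction of a large set of names at once.

**Theorem 7.** *There is a constant $C=C(a,b)$ such that, for all $V$ and all $n\ge m^C$,*
$$c_{a,b}(n,m;V)=\Omega\!\left(\frac mV\min\{m,\log_mn\}\right).$$

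*Proof.* Suppose $Q\le\varepsilon m\min\{m,\log_mn\}$. Then $V\le Q\le m^2$. For sufficiently small $\varepsilon$ and sufficiently large $C$,
$$m^{(4+2\gamma)L}\le n^{1/4}.\tag{7}$$

For a late position $i$, let $r_q(i,u)$ be the rank of $\langle i,u\rangle$ among all late tokens with the same name $u$. Rank one is highest. The positions in $K_q(u)$ are exactly those of ranks $1,\dots,|K_q(u)|$.

Given the special positions, define the *profile* of $u$ to be
$$\{(q,\lambda,r_q(i_\lambda,u)):(q,\lambda)\text{ is exposed at }u\}.$$
Let $Z\subseteq U$ be the set of names with this profile. Give every nonspecial late position an independent uniform name from $Z$. Conditional on the special positions and $Z$, the name $u$ is uniform in $Z$ and independent of these new names.

*Two special tokens are rarely seen together.* Condition on the special positions and $Z$. Suppose two special positions are exposed to $q$. Let $j$ be the lower one, and let $r$ be its rank. This rank is constant over $Z$.

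Let $\theta$ be the fraction of names $v\in Z$ for which $\langle j,v\rangle$ ranks at least as high as $\langle j,u\rangle$. For every such $v$, at least $r-p$ nonspecial late positions $i$ have $\langle i,v\rangle$ above $\langle j,v\rangle$. Given $u$, the number of new tokens above $\langle j,u\rangle$ is therefore a sum of independent indicators with mean at least $\theta(r-p)$.

The variable $\theta$ is uniform on $\{1/|Z|,2/|Z|,\dots,1\}$. For $r>p$, inequality (4) gives
$$\Pr[q\text{ sees }\langle j,u\rangle]\le2^b\int_0^1e^{-\theta(r-p)/2}\,d\theta\le\frac{2^{b+1}}{r-p}.$$
For every $r$, this probability is thus at most $C_1/r$, where $C_1=p2^{b+2}$.

Now remove the conditioning. For fixed $u$ and $q$, there are $r-1$ pairs of late positions whose lower member has rank $r$. The special positions are independent of $u$. Hence the probability that some query sees two special tokens with name $u$ is at most
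$$\left(\frac{4p}{m}\right)^2\mathbb E_u\sum_q\sum_{r\le|K_q(u)|}(r-1)\frac{C_1}{r}\le\left(\frac{4p}{m}\right)^2 2bC_1Q\le\frac1{10},\tag{8}$$
where the last inequality holds for small $\varepsilon$.

*Many names share a profile.* There are at most $(Qpm+1)^L\le m^{4L}$ profiles of size at most $L$. By (6) and (7), with probability at least $8/10$ the profile has size at most $L$ and
$$|Z|\ge\frac{|U|}{10m^{4L}}\ge\sqrt n.$$
In that case, $u$ and the new names fail to be pairwise distinct with probability at most $m^2/\sqrt n\le1/10$.

These events and the conclusion of (8) hold together with probability at least $6/10$. By averaging, we can fix special positions, a set $Z$ as above, and a background with distinct names, so that at least half the names in $Z$ lie outside the background and satisfy Lemma 4(a).

Their common profile gives Lemma 4(b). Thus
$$\sqrt n/2\le V^{\gamma L}\le m^{2\gamma L},$$
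contradicting (7). □

## 7 A Lower Bound for Large Vocabularies

A large menu can compare every pair of positions. We now bound how much each query reveals instead.

### 7.1 Decoys and boxes

**Lemma 8.** *Consider $d\ge2$ linear orders on a set $X$. Let $R=\lceil7\log d\rceil$ and assume $|X|\ge2^{(d+2)R}$. There are disjoint sets $Z,X'\subseteq X$ with $|Z|=R$ and $|X'|\ge2^{-(d+2)R}|X|$ such that, in each order, at least a quarter of $Z$ lies above all of $X'$.*

*Proof.* Give each order weight one, and start with $Y=X$. For any two elements, one lies above the other in orders carrying at least half the total weight. Some $z\in Y$ therefore has this relation to at least $(|Y|-1)/2\ge|Y|/4$ other elements.

Among those elements, keep a largest subset on which the set of orders favoring $z$ is constant. Replace $Y$ by that subset, add $z$ to $Z$, and halve the weights of the favoring orders. This retains at least a $2^{-d-2}$ fraction of $Y$ and multiplies the total weight by at most $3/4$.

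After $R$ rounds, put $X'=Y$. An order halved $j$ times satisfies $2^{-j}\le d(3/4)^R$. Hence $j\ge R\log(4/3)-R/7\ge R/4$. □

A *box* is a Cartesian product of nonempty sets. The entropy of a partition always refers to the uniform distribution.

**Lemma 9.** *Let $Y_1,\dots,Y_k$ be disjoint nonempty finite subsets of a linear order. Their product has a partition into boxes, of entropy at most $4\log(2ek)$, such that the index of the largest coordinate is constant on each box.*

*Proof.* Use induction on the size of the product. Let $\theta$ be a median of $\max_iy_i$, and put $\pi_i=\Pr[y_i>\theta]$. Since $\prod_i(1-\pi_i)\ge1/2$, we have $\sum_i\pi_i\le\ln2$.

Reveal which coordinates exceed $\theta$ and whether $\theta$ occurs. Only one coordinate can equal $\theta$, so each outcome is a box. By concavity, the entropy of this step is at most
$$1+\sum_i\pi_i\log(e/\pi_i)\le\log(2ek).$$

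The largest coordinate is now known unless all coordinates lie below $\theta$ or at least two exceed it. These outcomes have total probability at most $1/2+(\ln2)^2/2<3/4$. Apply induction to their boxes, which are strictly smaller. The total entropy is at most $(1+\frac34\cdot4)\log(2ek)$. □

### 7.2 The entropy bound

**Theorem 10.** *If $n$ is sufficiently large in terms of $a,b,m,V$, then*
$$c_{a,b}(n,m;V)=\Omega(m\log m/\log\kappa).$$
*For $b=1$, it suffices that $\log n\ge(mV)^5$.*

*Proof.* We may assume $T\le m\log m$, so $Q\le m^2V$.

*Step 1: restrict each query to few positions per bucket.* Each pair $(q,i)$ orders the names by the ranks of the tokens $\langle i,u\rangle$. Apply Lemma 8 twice in succession to these orders. This gives disjoint sets $Z_0,Z_1,X$, where each of $Z_0$ and $Z_1$ has the stated property relative to $X$.

Treat the positions independently. With probability $1/2$, make a position a *decoy*. A decoy receives a uniform name from $Z_0$ if its class is $0$, and from $Z_1$ otherwise. Make every other position *free*, and put it in one of $\mu=\lfloor\sqrt m\rfloor$ uniformly chosen buckets.

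For each query $q$, order the positions by their highest token with a name in $X$. Let $W_q$ contain the first
$$w=\min\{m,\lceil32\log(m^2V)\rceil\}$$
positions. This set does not depend on the random choices.

Independently, with probability at least $1/8$, position $i$ becomes a decoy that outranks every $\langle i,u\rangle$ with $u\in X$. If $w<m$, then (4) and a union bound show that, with probability $1-o(1)$, every $W_q$ contains $b$ such decoys. A free position outside $W_q$ with a name in $X$ is then never attended by $q$.

If $w\le m^{1/4}$, put $k=\lceil16+4\log_mV\rceil$. A given bucket contains at least $k$ positions of $W_q$ with probability at most
$$(w/2\mu)^k\le m^{-k/4}\le(m^4V)^{-1}.$$
With probability $1-o(1)$, this happens for no bucket and no query. If $w>m^{1/4}$, then $\kappa\ge m^{1/5}$, and we put $k=m$. In both cases, every bucket meets every $W_q$ in at most $k$ positions, and $\log k=O(\log\kappa)$.

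By Chernoff's bound, with probability $1-o(1)$ every bucket also contains at least $\sqrt m/(4p)$ positions of each class. Fix choices with all these properties.

*Step 2: restrict the names.* A *fixed item* is a decoy, a source or target token in its input position, or a token of $\Delta$ at one of the generated positions. The number of fixed items is bounded independently of $n$. Shrink $X$ to ensure the following.

**(H1)** For each query and free position $i$, the comparisons of $\langle i,u\rangle$ with all fixed items are independent of $u\in X$. So is the positivity of its score.

**(H2)** The output of a call depends on its attended free tokens only through their positions and the pairwise relations $<,=,>$ between their names.

Property (H1) follows from the pigeonhole principle. For (H2), and for each $j\le b$, color a set $\{u_1<\dots<u_j\}$ by the table of outputs of all possible calls whose attended free tokens use exactly these names. The number of colors is independent of $n$. Ramsey's theorem therefore gives an arbitrarily large homogeneous set when $n$ is large enough.

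Split the remaining set into $\mu$ nearly equal disjoint sets $X_\beta$, one for each bucket. Shrink these to ensure one more property.

**(H3)** For each query and each pair of free positions $i,j$ in different buckets $\beta,\beta'$, the comparison of $\langle i,u\rangle$ with $\langle j,v\rangle$ is constant over $X_\beta\times X_{\beta'}$.

For one triple $(q,i,j)$, compare the medians of the two sets of tokens. Keep the upper half of the set with the higher median and the lower half of the other. Repeating this for all triples loses a factor of at most $2^{Qm^2}$.

Take $n$ large enough that every final $X_\beta$ has at least $m^3$ names. When $b=1$, (H2) also needs only the pigeonhole principle. The logarithm of the total loss in Steps 1 and 2 is then $O(Qm^2+Qm\log(mV))$, so $\log n\ge(mV)^5$ suffices.

*Step 3: determine the transcript on boxes.* Let
$$\mathcal X=\prod_{i\text{ free}}X_{\beta(i)},$$
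where $\beta(i)$ is the bucket of $i$. We refine $\mathcal X$ into boxes, one call at a time. Suppose all earlier outputs are constant on the current box, and let $q$ be the next query.

Find the $b$ highest free positions of $W_q$ in order, or all of them if there are fewer. By (H3), the bucket containing the highest remaining position does not depend on the assignment. Each position is therefore found by applying Lemma 9 to at most $k$ coordinates.

Property (H1) now determines the attended positions. Compare each pair of attended free names by two further applications of Lemma 9, with opposite rules for ties. By (H2), the output is constant on every resulting box.

Each call adds $O(\log\kappa)$ conditional entropy. We obtain a partition of $\mathcal X$ into boxes with constant transcripts and with entropy
$$H=O(T\log\kappa).\tag{9}$$

*Step 4: find a fooling family in one box.* Suppose $H\le\varepsilon m\log m$ for a small constant $\varepsilon$. Choose $x\in\mathcal X$ uniformly, and let $Y=\prod_iY_i$ be its box. Then
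$$H=\sum_i\mathbb E\log\frac{|X_{\beta(i)}|}{|Y_i|}.$$
Some bucket $\beta$ contributes at most $2\varepsilon\sqrt m\log m$ to this sum. Call a position in this bucket *wide* if $|Y_i|\ge m^{-1/4}|X_\beta|$. The expected number of its positions that are not wide is at most $8\varepsilon\sqrt m$.

Choose $z\in X_\beta$ uniformly and independently of $x$. For positions in this bucket, put
$$\phi_i=\mathbf 1[z\in Y_i]\,\frac{|X_\beta|}{|Y_i|}.$$
We have $\mathbb E[\phi_i\mid Y]=1$. For $i\ne j$, we also have $\mathbb E[\phi_i\phi_j]=1$. Indeed, for fixed $z$, the measure of a box multiplied by $\phi_i\phi_j$ is its probability conditional on $x_i=x_j=z$, and these probabilities sum to one.

Let $A$ be the set of positions of one class in the bucket. Let $F$ be the sum of $\phi_i$ over the wide positions in $A$. Since $|A|\ge\sqrt m/(4p)$,
$$\mathbb EF\ge(1-32p\varepsilon)|A|,\qquad\mathbb EF^2\le|A|^2+m^{1/4}|A|.$$
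For small $\varepsilon$, the Cauchy–Schwarz inequality gives
$$\Pr[F>0]\ge\frac{(1-32p\varepsilon)^2}{1+4pm^{-1/4}}\ge1-\frac1{2p}.$$

With probability at least $1/2$, every class $\lambda$ therefore has a position $i_\lambda$ with $z\in Y_{i_\lambda}$. With probability $1-O(1/m)$, the free names in $x$ and the name $z$ are pairwise distinct. Fix an outcome with both properties.

Obtain $x^S$ from $x$ by giving the name $z$ to $i_0$ and to every $i_\lambda$ with $\lambda\in S$. All these assignments lie in $Y$, so they have the same transcript. Since $Z_0,Z_1,X$ are disjoint, $s_\lambda$ reaches $t$ exactly when $\lambda\in S$. This contradicts Lemma 3.

Hence $H>\varepsilon m\log m$, and (9) completes the proof. □

## 8 Token Complexity as a Function of Vocabulary

**Corollary 11.** *For fixed $a\ge0$ and $b\ge1$, the bounds (1) and (2) hold. Moreover, $\mathrm{TC}(m;V(m))=O(m)$ if and only if $\log V(m)\ge m^{\Omega(1)}$.*

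*Proof.* A machine with larger bandwidths can use a constant summary and ignore all but the best retrieved token. Theorem 2 therefore gives the upper bounds. The lower bounds follow from Theorem 7 with $n=m^m$ and from Theorem 10. By Theorems 2 and 10, linear length is equivalent to $\log\kappa=\Omega(\log m)$, which is the stated condition. □

The dependence on $n$ in Theorem 7 is close to a barrier.

**Proposition 12.** *Suppose reachability on binary-encoded edge lists has a fan-in-two Boolean circuit of size $S$. Then*
$$c_{0,1}(n,m;7)\le(2m+2)\lceil\log n\rceil+2S+1.$$

*Proof.* Emit the input bits with one retrieval each, evaluate the circuit using the gates of Section 4, and emit the answer. □

A token lower bound of $\omega(m\log n)$ would thus give a superlinear circuit lower bound for a problem in P, and no such bound is known. For constant $V$ and $m^C\le n\le m^m$, Theorem 7 comes within a factor $O(\log m)$ of this barrier.

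## 9 Discussion

### 9.1 What the vocabulary buys

The trade-off has three regimes. When a token cannot identify an input position, the machine must spend time cycling through its menu. When a token holds a constant number of positions, renaming the vertices costs as much as comparison sorting. When it holds $k$ positions, attention supports $k$-way merging, which is optimal in the worst case over $n$. Threaded DFS avoids these costs because its queries carry vertex names.

The lower bounds use only paths of length two. They also apply to the certifying variant of Anonymous (2026), and to regular-path reachability with the automaton that accepts every word, since both decide reachability.

### 9.2 Limitations

The results concern deterministic, exactly correct cBAPOs with atomic edge tokens. They do not cover sampling or general multilayer transformers. The lower bounds are superlinear in the number of input tokens, but not in the number of input bits.

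Three gaps remain. For $V<m$, our bounds differ by a factor of up to $O(\log^2m)$. We prove no superlinear bound when $n=\Theta(m)$. Finally, when $V$ may grow with $n$, we do not determine the least growth that restores linear length.
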